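# Joint Linear-Programming Decoding Cannot Achieve the Capacity of Binary-Input Gaussian ISI Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint linear-programming (LP) decoder couples a channel trellis to a code polytope through the bit marginals, and it fails when its optimum is fractional. We consider binary-input Gaussian intersymbol-interference (ISI) channels with a known initial state and a finite response having at least two nonzero taps, with or without differential precoding. On every such channel, and at every signal-to-noise ratio (SNR), this decoder is bounded away from capacity. The result holds for all codes, linear or not, even when the exact codeword polytope is used. Unshaped codes, such as random cosets, are likewise bounded away from the symmetric information rate (SIR).

For channels without precoding, we give two quantitative results. An explicit bound shows that at low SNR no code reaches even the SIR. For random linear coset codes with the exact polytope, we determine the exact threshold. It never exceeds the rate of separate detection and decoding, and on the dicode channel it loses 6 dB against the SIR in the low-SNR limit.

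## I. Introduction

Receivers for channels with memory traditionally detected the channel input first and decoded afterwards, at a cost in achievable rate [1], [2]. Turbo equalization [3] reduces this cost by passing information about individual bits back and forth between the channel trellis and the decoder.

LP decoding [4], [5] replaces such iterations by a convex program whose integral solutions are certified to be maximum-likelihood (ML). On a memoryless channel, all of its loss comes from relaxing the code, because the LP over the exact codeword polytope is the ML decoder. Feldman and Stein [6] showed that polynomial-size relaxations already achieve the capacity of memoryless symmetric channels with bounded log-likelihood ratios.

Feldman asked how the method should treat channels with memory [4, Sec. 9.5]. Flanagan [7] and, independently, Kim and Pfister [8] answered with the *joint LP decoder*. It optimizes over flows in the channel trellis whose bit marginals lie in the code polytope. Kim and Pfister then gave a solver resembling turbo equalization, and it outperformed message passing in their simulations [9], [10]. This raises the question that Feldman and Stein answered in the memoryless case: with a good enough code and a tight enough polytope, does joint LP decoding achieve capacity?

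Earlier negative results do not decide this question, because they exploit a loose relaxation of one component. The threshold bounds of Vontobel and Koetter [11] use the looseness of the parity-check polytope. Taghavi and Siegel [12] found ISI channels on which LP detection fails at every SNR, but they replace the trellis by a pairwise relaxation that is inexact on those channels even without coding.

We show that the answer is no, even when both components are described exactly. The loss comes from joining them through single bits. The results concern the Gaussian ISI channels of Definition 1, which include every channel simulated in [9].

1. At every SNR there is a $\delta>0$ such that every long code of rate within $\delta$ of capacity has exponentially small success probability. For unshaped codes, the success probability already vanishes within $\delta$ of the SIR (Theorem 10).
2. Without precoding, an explicit bound keeps all codes below the SIR at low SNR. For a filter with $L+1$ equal taps, the achievable fraction of the SIR in the low-SNR limit is $O((\ln L)/L)$ (Theorem 12 and Corollary 13).
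3. Without precoding, random linear coset codes with the exact polytope have a sharp threshold given by a variational formula. It is at most the rate of separate detection and decoding (Theorem 15 and Corollary 16).

As in [8], [10], a fractional optimum counts as a failure. Receivers that round or otherwise post-process a fractional point, as the stopping rule in [9] does, are not covered.

The main proof uses *recombination*. Exchanging some bits between two codewords gives two trellis paths with the same average bit values, so the LP must accept their equal mixture. Near capacity, the transmitted word has a competitor of almost equal likelihood, and we show that recombining the two lowers the cost. The difficulty is to do this without knowing the structure of the code or of the capacity-achieving input.

Sec. II recalls the decoder, and Sec. III proves the converse. Sec. IV gives the quantitative results, and Sec. V concludes.

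## II. Background: Joint LP Decoder

### A. Notation

Rates are in nats, and channel inputs take the values $\pm1$. We write $x\circ x'$ for the coordinatewise product and $x_T$ for the restriction of $x$ to a set $T$.

**Definition 1.** Fix $L\ge1$, a real filter $h=(h_0,\dots,h_L)$ with $h_0h_L\ne0$, and $\sigma>0$. For $x\in\{\pm1\}^N$, let $u_i=1$ for $i\le0$. For $i\geq1$, let $u_i=x_i$ (*without precoding*) or $u_i=x_iu_{i-1}$ (*with precoding*). The *ISI channel* outputs
$$Y=A(x)+Z,\qquad A_i(x)=\sum_{k=0}^Lh_ku_{i-k},\qquad Z\sim\mathcal N(0,\sigma^2I).$$
Its trellis state consists of the last $L$ values of $u$. The *dicode channel* has $h=(1,-1)$.

Put $a=\sum_k|h_k|$ and $r=\sum_kh_k^2$. The map $A$ is injective, and $|A_i|\le a$. Let $I_\ell(P)$ be the mutual information of $\ell$ channel uses with input law $P$. The capacity and the SIR are
$$C=\lim_{\ell\to\infty}\frac1\ell\max_PI_\ell(P),\qquad C_{\rm iud}=\lim_{\ell\to\infty}\frac1\ell I_\ell(\mathrm{unif}).$$
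They satisfy $C\ge C_{\rm iud}>0$.

### B. Joint LP Decoder

A code is any set $\mathcal C\subseteq\{\pm1\}^N$, used with equiprobable codewords. Let $\mathcal P$ be any polytope containing $\operatorname{conv}\mathcal C$, and let $F_y(x)=\frac12\|y-A(x)\|^2$. Every unit flow in the trellis is a mixture of paths, so the decoder of [9, Thm. 6] has the following form.

> **Problem-P:** Minimize $\mathbb E_{U\sim\nu}F_y(U)$ over probability laws $\nu$ on $\{\pm1\}^N$, subject to $\mathbb E_{U\sim\nu}U\in\mathcal P$.

**Definition 2.** The decoder *succeeds* if the point mass at the transmitted codeword is optimal. The *joint LP capacity* $C_{\rm LP}$ is the supremum of the rates at which some sequence of codes and polytopes has success probability tending to one.

Ties are thus resolved in favor of the decoder, which only strengthens the converses.

**Definition 3.** A sequence of codes is *unshaped* if, for every fixed $m$, the empirical law of the $\lfloor N/m\rfloor$ consecutive length-$m$ blocks of a random codeword converges in probability to the uniform law.

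Uniformly random cosets of arbitrary codes are almost surely unshaped, by Hoeffding's inequality and the Borel–Cantelli lemma. Linear codes whose dual distance tends to infinity are also unshaped, because their blocks are eventually uniform and pairwise independent.

**Definition 4.** For $x\in\mathcal C$ and $y=A(x)+z$, the *optimality gap* is
$$\Delta(x,z)=\max_{\nu:\ \mathbb E_\nu U\in\operatorname{conv}\mathcal C}\ \mathbb E_\nu\big[F_y(x)-F_y(U)\big]\ \ge0 .$$
The code is *$p$-decodable* if $\Pr(\Delta(x,Z)=0)\ge p$ for every $x\in\mathcal C$.

Success with any $\mathcal P$ implies $\Delta=0$, and passing to a subcode cannot increase $\Delta$. So subcodes of $p$-decodable codes are $p$-decodable. Moreover, a code with success probability at least $2p$ has a $p$-decodable subcode containing at least a fraction $p$ of its words. We will often use
$$F_y(x)-F_y(x')=\langle z,A(x')-A(x)\rangle-\tfrac12\|A(x')-A(x)\|^2. \tag{1}$$

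## III. New Results: A Converse for Joint LP Decoding

In this section we rescale $h$ so that $\sigma=1$.

### A. Derivation of the Pseudo-Codeword

The derivation has four steps. The first converts a success probability into bounds on the mean gap and the mutual information. The latter is a strengthened Fano inequality of the kind proved in [13].

**Lemma 5.** *Let $X$ be uniform on a $p$-decodable code with $M$ words, and let $\kappa=a\sqrt{8N\ln(2/p)}$. Then*
$$\mathbb E\Delta(X,Z)\le\kappa,\qquad I(X;Y)\ge\ln M-\ln(2/p)-\kappa .$$

*Proof.* By Gaussian concentration, a $2a\sqrt N$-Lipschitz function of $Z$ exceeds its mean by more than $\kappa$ with probability less than $p/2$. The same holds for the lower tail. By (1), $\Delta(x,\cdot)$ is such a function, which proves the first bound.

The information density
$$\imath(x;y)=-\ln\frac1M\sum_{x'\in\mathcal C}\exp\big(F_y(x)-F_y(x')\big)$$
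has the same Lipschitz constant. Let $Q$ be the law of $Y$, and let $D_x$ be the set of outputs for which $x$ is the unique ML codeword. ML ties have probability zero, so $\Pr(Y\in D_x\mid x)\ge p$.

For $t_x=\ln\big(p/(2Q(D_x))\big)$, we have
$$\Pr(Y\in D_x,\ \imath\le t_x\mid x)\le \exp(t_x)\,Q(D_x)=p/2.$$
Hence $\Pr(\imath>t_x\mid x)\ge p/2$, and so $\mathbb E[\imath\mid x]\ge t_x-\kappa$. Average over $x$, using $\sum_xQ(D_x)\le1$ and Jensen's inequality. ∎

The second step shows that no interval of outputs exceeds capacity by more than a constant. Put $K_0=La^2/2+\ln2$ and $K=2K_0+1$.

**Lemma 6.** *Let $X$ have any law, let $T$ be an interval of length $\ell$, and let $P$ be the law of $X_T$. Then*
$$I_\ell(P)-K_0\le I(X_T;Y_T)\le I(X;Y_T)\le I_\ell(P)+K_0. \tag{2}$$
*Moreover, $I_\ell(P)\le\ell C+K_0$ and $I_\ell(\mathrm{unif})\le\ell C_{\rm iud}+K_0$.*

*Proof.* Remove the first $L$ positions of $T$ to obtain $T'$, which may be empty. Let $\xi=1$ without precoding. With precoding, let $\xi$ be the value of $u$ just before $T$.

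Given $X$, the vector $\xi Y_{T'}$ is distributed as the output of a fresh channel with input $X_T$, with its first $L$ outputs deleted. Each deleted output carries at most $a^2/2$ nats, and $\xi$ carries at most $\ln2$. This gives (2).

Now send $k$ independent blocks with law $P$. The total information is at least the sum of $I(X_T;Y_T)$ over the blocks, hence at least $k(I_\ell(P)-K_0)$. Divide by $k\ell$ and let $k\to\infty$. ∎

The third step studies sets of paths on which recombination never helps. For $n>L$, a *segment* is a vector $w=(w_{1-L},\dots,w_n)$ of consecutive values of $u$. Its first $L$ entries are its initial state, and its last $L$ entries are its final state. For $1\le i\le n$, its input bit is $w_i$ without precoding and $w_iw_{i-1}$ with precoding.

Write $(Hw)_i=\sum_kh_kw_{i-k}$. The cost of $w$ at $y\in\mathbb R^n$ is $\frac12\|y-Hw\|^2$. For a law $\Pi$ on segments, let $\mathcal I(\Pi)=I(W;HW+Z)$ with $W\sim\Pi$.

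**Definition 7.** A *recombination* of $(w,w')$ is a pair of segments $(\tilde w,\tilde w')$ with the following properties:

- $\tilde w$ has the same initial and final states as $w$, and $\tilde w'$ has the same as $w'$;
- the input vectors of $\tilde w,\tilde w'$ have the same real sum as those of $w,w'$.

The *gain* $G(w,w',y)\ge0$ is the largest decrease in the total cost of the pair obtained by a recombination. A set of segments is *rigid* if $G(w,w',y)=0$ for all $w,w'$ in the set and all $y$.

We need the entropic Kneser–Poulsen theorem of Aishwarya and Li [14, Thm. 1.7]. Together with Kirszbraun's extension theorem, it gives the following statement. If $W$ takes finitely many values and $\alpha,\beta$ map them into $\mathbb R^n$ with $\|\alpha(w)-\alpha(w')\|\le\|\beta(w)-\beta(w')\|$ for all $w,w'$, then
$$I(W;\alpha(W)+Z)\le I(W;\beta(W)+Z). \tag{3}$$

**Lemma 8.** *Let $\mathcal I_n^*$ be the maximum of $\mathcal I(\Pi)$ over laws with rigid support. Then $nC_{\rm iud}-\mathcal I_n^*\to\infty$.*

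*Proof with precoding.* Suppose that the input bits of $w$ and $w'$ differ at three positions $1\le i_1<i_2<i_3\le n-L$. Negate both segments on $[i_1,i_3)$. This exchanges their input bits at $i_1$ and $i_3$ and preserves their end states, so it is a recombination.

The product $w_iw'_i$ changes sign between $i_2-1$ and $i_2$, so $w_i=w_i'$ at one of these two positions. Therefore $v=\tilde w+\tilde w'-w-w'$ is nonzero. It is supported in $[1,n]$ and $h_0\ne0$, so $Hv\ne0$. The decrease in cost is affine in $y$ with gradient $Hv$, and it is therefore positive for some $y$.

Two members of a rigid set thus differ in at most two of their first $n-L$ input bits. Such a set has at most $4^L(n+1)^2$ members, which gives $\mathcal I_n^*=O(\ln n)$.

*Proof without precoding.* Let $\mathcal E$ be the set of sign vectors, indexed like segments, that equal $1$ outside $[1,n-L]$. Take $\varepsilon\in\mathcal E$ and put $d=(w-w')/2$. Exchanging the entries of $w,w'$ where $\varepsilon=-1$ is a recombination. By the parallelogram law, it decreases the cost by $\|Hd\|^2-\|H(\varepsilon\circ d)\|^2$. On a rigid set, therefore,
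$$\|Hd\|\le\|H(\varepsilon\circ d)\|\qquad\text{for all }\varepsilon\in\mathcal E. \tag{4}$$

Let $W\sim\Pi$ have rigid support, and let $\varepsilon$ be independent of $W$ and uniform on $\mathcal E$. Put $V=\varepsilon\circ W$ and $Y'=HV+Z$. Applying (3) for each value of $\varepsilon$ gives
$$\mathcal I(\Pi)\le I(V;Y'\mid\varepsilon)=I(V;Y')-I(\varepsilon;Y'). \tag{5}$$
The entries $V_1,\dots,V_{n-L}$ are independent and uniform, and all but at most $2L$ outputs depend on no other entries. Lemma 6 gives
$$I(V;Y')\le nC_{\rm iud}+K_0+La^2 .$$

It remains to show that $I(\varepsilon;Y')$ grows linearly in $n$. Choose $\lfloor(n-L)/(2L+1)\rfloor$ disjoint windows $J=[i-L,i+L]$ in $[1,n-L]$. The outputs $Y'_{[i,i+L]}$ depend only on $V_J$ and the noise, so these output groups are independent. Hence
$$I(\varepsilon;Y')\ge\sum_J I\big(\varepsilon_J;Y'_{[i,i+L]}\big). \tag{6}$$
Each term is the same continuous function of the law of $W_J$.

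That law cannot have full support. Otherwise, some pair in the support of $\Pi$ would have $d$ vanishing on $J\setminus\{i,i+L\}$ and $h_0h_Ld_id_{i+L}>0$. Negating $d_i$ would then decrease $\|Hd\|^2$ by $4h_0h_Ld_id_{i+L}$, contrary to (4).

On the other hand, a term of (6) vanishes only if $W_J$ is uniform. Since $h_0h_L\ne0$, we can choose $t$ supported on $[i,i+L]$ such that $\lambda=H^{\mathsf T}t$ is nonzero throughout $J$. If the term vanishes, the conditional moment generating function of $Y'_{[i,i+L]}$ at $t$ does not depend on $\varepsilon_J$. Up to a nonzero constant factor, this function is
$$\sum_{S\subseteq J}\ \prod_{j\in S}(\varepsilon_j\tanh\lambda_j)\ \mathbb E\prod_{j\in S}W_j .$$
Thus $\mathbb E\prod_{j\in S}W_j=0$ for every nonempty $S\subseteq J$, and $W_J$ is uniform.

The laws on $\{\pm1\}^{2L+1}$ without full support form a compact set. So every term of (6) is at least a positive constant that depends only on the channel. With (5), this proves the lemma. ∎

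The fourth step constructs the pseudo-codeword. For an integer $m$ and a set $T\subseteq[1,m]$, let $\bar I(T)$ be the average of $I(X;Y_{T+jm})$ over $0\le j<\lfloor N/m\rfloor$.

**Lemma 9.** *There are an integer $m$ and a number $\eta>0$, depending only on the channel, such that the following holds for all large $N$. Let $X$ be uniform on a code, and let $c\in\{C,C_{\rm iud}\}$. Suppose that $I(X;Y)\ge N(c-\eta)$ and*
$$\bar I(T)\le|T|c+K\quad\text{for every interval }T\subseteq[1,m]. \tag{7}$$
*Then $\mathbb E\Delta(X,Z)\ge\eta N$.*

*Proof. (i) Constants.* By Lemma 8, fix $n$ such that
$$\mathcal I_n^*<\tau:=nC_{\rm iud}-3K-3 .$$
Let $\Gamma(\Pi)=\mathbb E\,G(W,W',HW+Z)$, where $W\sim\Pi$ and $W'$ is a fresh sample from the posterior law of $W$ given $HW+Z$. The output density is at most $(2\pi)^{-n/2}$, so
$$\Gamma(\Pi)\ge\sum_{w,w'}\Pi(w)\Pi(w')\,(2\pi)^{n/2}\!\int G(w,w',y)\,p(y|w)\,p(y|w')\,dy .$$
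The right side is continuous in $\Pi$. Since $G$ is continuous in $y$, it is positive unless the support of $\Pi$ is rigid. By compactness, there is a $c_1>0$ such that
$$\mathcal I(\Pi)\ge\tau\quad\Longrightarrow\quad\Gamma(\Pi)\ge c_1. \tag{8}$$

Put $b=(n+L)\ln2$ and $c_2=c_1/(4nb)$. Choose $\theta\le1/2$ such that $1/\theta$ is an integer and $2a^2\theta\le c_2$. Finally, set
$$m=n/\theta,\qquad \eta=\min\{1/(2m),\,c_2/4\}.$$

*(ii) A competitor of nearly equal cost.* Let $N'=m\lfloor N/m\rfloor$. Divide the first $N'$ positions into $k=N'/n$ blocks $B_j$ of length $n$, grouped into superblocks of length $m$. Erase each block of outputs independently with probability $\theta$, and erase all outputs after $N'$. Let $S$ be the set of unerased blocks and $Y_S$ their outputs. Draw a codeword $X'$ from the posterior law of $X$ given $(S,Y_S)$.

The triples $(X,S,Y_S)$ and $(X',S,Y_S)$ have the same law. So the two words have the same expected cost on unerased positions. At an erased position, the noise is independent of both words, and the expected excess cost of $X'$ is at most $2a^2$. Thus
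$$\mathbb E\big[F_Y(X')-F_Y(X)\big]\le2a^2(\theta N'+m)\le c_2N'+2a^2m. \tag{9}$$

*(iii) Each block remains informative given the others.* This part uses the area identity for erasure EXIT functions [15]. When the erasure probability is $t$, define
$$\phi(t)=\frac1k\sum_j\mathbb E_S\, I\big(X;Y_{B_j}\mid Y_{S\setminus\{j\}}\big).$$
Define $\phi_0(t)$ in the same way, but condition only on the other unerased blocks in the superblock of $B_j$. Each conditional information is a conditional output entropy minus a fixed noise entropy. Hence $\phi\le\phi_0$, and both functions are nondecreasing.

The derivative of $\mathbb E_SI(X;Y_S)$ in $t$ is $-k\phi(t)$, and the corresponding identity holds within each superblock. For large $N$,
$$I(X;Y_{[1,N']})\ge N(c-\eta)-ma^2/2\ge N'(c-1/m).$$
Integrating the two identities and using (7), we obtain
$$\int_0^1\phi\ge nc-\theta,\qquad\int_0^1\phi_0=\theta\,\bar I([1,m])\le nc+\theta K. \tag{10}$$

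The function $T\mapsto I(X;Y_T)$ is subadditive, so $\bar I([1,m])\ge mc-1$. Deleting one block from a superblock leaves at most two intervals, of total length $m-n$. Subadditivity and (7) therefore give
$$\phi_0(0)\ge(mc-1)-(m-n)c-2K=nc-2K-1 .$$
By monotonicity and (10),
$$\theta\phi(\theta)\ge\int_0^\theta\phi\ \ge\ \theta\phi_0(0)-\int_0^1(\phi_0-\phi)\ \ge\ \theta\,(nc-3K-2).$$
Thus $\phi(\theta)\ge\tau+1$. The deficit $3K+2$ depends on neither $n$ nor $\theta$, which is why $\theta$ could be chosen after $n$.

*(iv) Recombination.* Let $W_j,W_j'$ be the segments of $X,X'$ in block $j$. Let $\Pi_j$ be the conditional law of $W_j$ given the erasure pattern and the unerased outputs outside that block. For a uniform index $j$, the random variable $\mathcal I(\Pi_j)$ lies in $[0,b]$ and has mean $\phi(\theta)\ge\tau+1$. It is therefore at least $\tau$ with probability at least $1/b$.

Block $j$ is unerased with probability at least $1/2$, independently of the outside observations. Given those observations and that it is unerased, the gain $G_j=G(W_j,W_j',Y_{B_j})$ has mean $\Gamma(\Pi_j)$. By (8),
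$$\mathbb E\sum_jG_j\ge\frac{kc_1}{2b}=2c_2N'. \tag{11}$$

Apply the best recombination in every block. The end states are preserved, so the new segments join into two trellis paths. Their inputs $U,U'$ satisfy $U+U'=X+X'$, so their equal mixture is feasible. Consequently,
$$2\Delta\ge2F_Y(X)-F_Y(U)-F_Y(U')=\sum_jG_j-\big(F_Y(X')-F_Y(X)\big).$$
By (9) and (11), $2\,\mathbb E\Delta\ge c_2N'-2a^2m\ge2\eta N$ for large $N$. ∎

### B. Gap to Capacity

**Theorem 10.** *For every channel in Definition 1, with or without precoding, there is a $\delta>0$ such that the following statements hold for every choice of polytopes $\mathcal P\supseteq\operatorname{conv}\mathcal C$.*

*(a) For all large $N$, every code of length $N$ and rate at least $C-\delta$ has success probability less than $\exp(-\delta N)$. In particular, $C_{\rm LP}<C$.*

*(b) Every unshaped sequence of codes with rates at least $C_{\rm iud}-\delta$ has success probability tending to zero.*

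*Proof.* Take $m,\eta$ from Lemma 9, and choose $\delta$ with $3\delta+a\sqrt{8\delta}<\eta$.

(a) Suppose that the success probability is at least $2p=\exp(-\delta N)$. Let $X$ be uniform on a $p$-decodable subcode containing at least a fraction $p$ of the words. Lemma 5 gives
$$I(X;Y)\ge N\big(C-3\delta-a\sqrt{8\delta}-o(1)\big),\qquad\mathbb E\Delta\le N\big(a\sqrt{8\delta}+o(1)\big).$$
Lemma 6 gives (7) with $c=C$. For large $N$, this contradicts Lemma 9.

(b) Suppose that the success probability is at least a constant $2p$ along a subsequence. From the $p$-decodable subcode, keep the words whose empirical law of length-$m$ blocks is within $\epsilon_N$ of uniform. If $\epsilon_N\to0$ slowly enough, at least a fraction $p/2$ of the original code remains. Let $X$ be uniform on these words.

Lemma 5 gives $I(X;Y)\ge N(C_{\rm iud}-\delta-o(1))$ and $\mathbb E\Delta=o(N)$. The average law of the superblocks of $X$ tends to uniform. Since $I_\ell$ is concave and continuous, Lemma 6 gives
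$$\bar I(T)\le|T|C_{\rm iud}+2K_0+o(1)$$
for each interval $T\subseteq[1,m]$. So (7) holds with $c=C_{\rm iud}$, and Lemma 9 again gives a contradiction. ∎

## IV. Performance of the Joint LP Decoder

The gap in Theorem 10 comes from compactness. We now give explicit results for channels **without precoding**. Here $A$ extends to an affine map on $[-1,1]^N$, and $H$ denotes its $N\times N$ linear part.

### A. An Explicit Bound for All Codes

Call $\rho\in(0,r]$ a *rounding constant* if every $f\in[-1,1]^N$ is the mean of a random $U\in\{\pm1\}^N$ with
$$\mathbb E\|H(U-f)\|^2\le\rho N+O(1),$$
uniformly in $N$ and $f$.

**Lemma 11.** *The number $r^2/(r+|h_0h_L|)<r$ is a rounding constant. For the dicode channel and for $h=(1,\dots,1)$, so is $\rho=1$.*

*Proof.* Split all but $O(1)$ coordinates into pairs at distance $L$, and round different pairs independently. Put $g=|h_0h_L|$. By negating one coordinate of each pair if necessary, assume that the pair's off-diagonal entry in $H^{\mathsf T}H$ is $-g$.

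Round a pair with means $f_i\ge f_j$ using one common uniform threshold. With $\alpha=1-f_i$ and $\beta=1+f_j$, the two variances are $2\alpha-\alpha^2$ and $2\beta-\beta^2$, and the covariance is $\alpha\beta$. The pair contributes at most
$$2r(\alpha+\beta)-r(\alpha^2+\beta^2)-2g\alpha\beta\le2r(\alpha+\beta)-\frac{r+g}2(\alpha+\beta)^2\le\frac{2r^2}{r+g}.$$

For $h=(1,\dots,1)$, use classical systematic sampling. Let $s_i=\sum_{j\le i}(1+f_j)/2$, let $\omega$ be uniform on $[0,1)$, and set
$$U_i=2\big(\lfloor\omega+s_i\rfloor-\lfloor\omega+s_{i-1}\rfloor\big)-1 .$$
Each sum of consecutive entries takes at most two values, which differ by $2$, so its variance is at most $1$. Alternating the signs reduces the dicode channel to $h=(1,1)$. ∎

**Theorem 12.** *Without precoding, every $\sigma>0$ and every rounding constant $\rho$ satisfy*
$$C_{\rm LP}\le\frac{\rho}{2\sigma^2}\left(1+\ln\frac{r^2+\rho^2}{2\rho^2}\right). \tag{12}$$
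*If $\rho<r$, the right side is strictly less than $r/(2\sigma^2)$.*

*Proof.* Rescale so that $\sigma=1$, and let $R>0$ be achievable. Lemma 5 provides random codewords $X$ with $\mathbb E\Delta=o(N)$ and $I(X;Y)\ge NR-o(N)$. Write $A=A(X)$ and
$$V(t)=\frac1N\,\mathbb E\big\|A-\mathbb E[A\mid\sqrt tA+Z]\big\|^2,\qquad0\le t\le1 .$$
The I-MMSE identity [16] states that $I(X;Y)=\frac N2\int_0^1V$. For any $f\in\operatorname{conv}\mathcal C$ and any rounding $U$ with mean $f$, (1) gives
$$\Delta\ge\langle Z,A(f)-A\rangle-\tfrac12\|A(f)-A\|^2-\tfrac12\mathbb E_U\|H(U-f)\|^2. \tag{13}$$
We use two choices of $f$.

First, let $\hat X=\mathbb E[X\mid\sqrt tA+Z]$ and $f=X+\sqrt t(\hat X-X)$. The estimation error is orthogonal to functions of the observation, so $\mathbb E\langle Z,A(\hat X)-A\rangle=\sqrt tNV(t)$. With the rounding that defines $\rho$, (13) yields, uniformly in $t$,
$$tV(t)\le\rho+o(1). \tag{14}$$

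Second, we couple the noise to an independent codeword. Related couplings and MMSE bounds for Gaussian width appear in [17], [18]. Let $X'$ be an independent copy of $X$, put $A'=A(X')$, and observe $tA'+B_t$ for an independent Brownian motion $B$. Let $\hat A'_t$ be the posterior mean of $A'$ at time $t$; its mean squared error is $NV(t)$.

By the classical innovations theorem, $\tilde B_t=B_t+\int_0^t(A'-\hat A'_s)\,ds$ is a standard Brownian motion. It is independent of $X$. With $\|V\|_2$ the norm in $L^2[0,1]$, we may therefore realize the channel noise as
$$Z=\frac1{\|V\|_2}\int_0^1V(t)\,d\tilde B_t,\qquad\text{which gives}\qquad\mathbb E\langle Z,A'-A\rangle=N\|V\|_2 .$$

Take $f=X+\epsilon(X'-X)$ and round its coordinates independently. Only coordinates with $X_i\ne X_i'$ have nonzero variance. Each such variance is at most $4\epsilon$, and there are at most $N/2$ such coordinates on average. So (13) gives
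$$\mathbb E\Delta/N\ge\epsilon\|V\|_2-2a^2\epsilon^2-\epsilon r .$$
Letting $\epsilon\to0$ slowly, we obtain
$$\|V\|_2\le r+o(1). \tag{15}$$

It remains to maximize $\int V$ under (14) and (15). The resulting bound is continuous in $\rho$ and $r$, so we drop the $o(1)$ terms. Put $v=(r^2+\rho^2)/(2\rho)\geq\rho$ and $V_*(t)=\min\{v,\rho/t\}$. Then $\int V_*^2=2\rho v-\rho^2=r^2$, and (14) gives the pointwise inequality
$$V-\frac{V^2}{2v}\le V_*-\frac{V_*^2}{2v}.$$
Integrating and using (15), we get $\int V\le\int V_*=\rho(1+\ln(v/\rho))$, which is (12). If $\rho<r$, then $V_*$ is not constant, so $\int V_*<\|V_*\|_2=r$. ∎

**Corollary 13.** *Without precoding, as $\sigma\to\infty$:*

- *every filter has $\limsup C_{\rm LP}/C_{\rm iud}<1$;*
- *the filter with $L+1$ equal taps has $\limsup C_{\rm LP}/C_{\rm iud}\le(1+2\ln(L+1))/(L+1)$;*
- *the dicode channel has $\limsup C_{\rm LP}/C\le(1+\ln\frac52)/4<0.48$, a loss of more than 3 dB.*

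*Proof.* We have $C_{\rm iud}\sim r/(2\sigma^2)$. The upper bound follows from the output power. The lower bound follows from $I(X;Y)\ge\sum_iI(X_i;Y_{[i,i+L]})$ and the first-order low-SNR expansion of each term. Also, $C\sim P_{\max}/(2\sigma^2)$, where $P_{\max}$ is the largest average output power of a trellis cycle [19]. For the dicode channel, $P_{\max}=4$. Now apply Lemma 11 and Theorem 12. ∎

### B. The Threshold of Random Linear Coset Codes

Fix $0<R<\ln2$. Let $\mathcal L$ be the span of $k=\lfloor NR/\ln2\rfloor$ independent uniform vectors in $\mathbb F_2^N$. Let $\mathcal C$ be a uniformly random coset of $\mathcal L$, and take $\mathcal P=\operatorname{conv}\mathcal C$. The transmitted word $X$ is uniform and independent of the generators.

Flipping the bits of $X$ on the support of $e\in\{0,1\}^N$ changes the cost by $2\Phi(e)$, where
$$\Phi(e)=\|H(X\circ e)\|^2+\langle\zeta,e\rangle,\qquad\zeta=X\circ H^{\mathsf T}Z .$$
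Define
$$\mathcal K=\big\{\mu\in\mathbb R^N:\ \langle\mu,e\rangle\le\Phi(e)\ \text{for all }e,\quad|\mu_i-\zeta_i|\le2a^2\ \text{for all }i\big\}.$$

The box constraints only make $\mathcal K$ compact. Indeed, changing $e_i$ from $0$ to $1$ changes $\Phi$ by an amount within $2a^2$ of $\zeta_i$. So any $\mu$ satisfying the first family of constraints can be raised, one coordinate at a time, to a point of $\mathcal K$. For $f\ge0$, LP duality then gives
$$\varphi(f):=\max_{\mu\in\mathcal K}\langle\mu,f\rangle=\min\Big\{\sum_e\lambda_e\Phi(e):\ \lambda\ge0,\ \sum_e\lambda_ee=f\Big\}. \tag{16}$$
For $s\ge0$, put
$$\Lambda_N(s)=\frac1N\min_{\mu\in\mathcal K}\sum_i\ln\big(1+\exp(-s\mu_i)\big).$$

**Lemma 14.** *For each $s$, $\Lambda_N(s)$ converges in mean to a constant $\Lambda(s)$. The convergence in probability is uniform on bounded intervals.*

*Proof.* Cut the positions into blocks of length $\ell$, and set to zero the entries of $H$ that join different blocks. The coefficients of the multilinear polynomial $\Phi$ change by $O(N/\ell)$ in expected absolute sum.

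A change in one coefficient is compensated by lowering one coordinate of $\mu$ by its absolute value. So $\Lambda_N(s)$ changes by $O(s/\ell)$ in mean. After the cut, and apart from a final short block, it is an average of independent copies of $\Lambda_\ell(s)$. Let $N\to\infty$ and then $\ell\to\infty$.

Uniformity follows because $\Lambda_N$ has Lipschitz constant at most $N^{-1}\sum_i(|\zeta_i|+2a^2)$, which has bounded mean. ∎

**Theorem 15.** *Without precoding, let*
$$R^*=\ln2-\inf_{s\ge0}\Lambda(s).$$
*For the ensemble above, the average success probability tends to one if $R<R^*$ and to zero if $R>R^*$.*

The achievability part is the usual Chernoff bound for a mismatched metric, with the metric chosen from $\mathcal K$. The converse follows the description of random $0/1$ polytopes by coordinate entropies due to Dyer, Füredi and McDiarmid [20].

*Proof of achievability.* Let $R<R^*$. Choose $s$ with $\Lambda(s)<\ln2-R$, and let $\mu$ attain $\Lambda_N(s)$. The vector $\mu$ is independent of the generators. Given $(X,Y)$, the probability that some nonempty sum $e$ of generators has $\langle\mu,e\rangle\le0$ is at most
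$$2^{k-N}\prod_i\big(1+\exp(-s\mu_i)\big)\le\exp\big(N(R-\ln2+\Lambda_N(s))\big).$$
This tends to zero in probability. Outside that event, every feasible law on flip patterns other than the point mass at $0$ has $\mathbb E\Phi(e)\ge\langle\mu,\mathbb Ee\rangle>0$. The transmitted path is then the unique optimum.

*Proof of the converse.* Let $R>R^*+3\delta$ with $\delta>0$. It suffices to find $f\in\operatorname{conv}\mathcal L$ with $\varphi(f)<0$. Indeed, a small multiple of the minimizing $\lambda$ in (16), with the remaining mass placed at $0$, is then a feasible law of lower cost than $X$.

Let $\operatorname{ent}(f)$ be the sum of the binary entropies of the coordinates of $f$. We have
$$\sum_i\ln\big(1+\exp(-s\mu_i)\big)=\max_{f\in[0,1]^N}\big[\operatorname{ent}(f)-s\langle\mu,f\rangle\big]. \tag{17}$$
Let $f^-$ be the indicator of $\{i:\zeta_i<-3a^2\}$. By the law of large numbers, there is a constant $c>0$ such that $\varphi(f^-)\le-cN$ with high probability.

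Put $s_0=2/(\delta c)$. Apply the minimax theorem to (17) over the compact convex set $\{s\mu:0\le s\le s_0,\ \mu\in\mathcal K\}$. By Lemma 14, with high probability there is an $f^+$ such that
$$\operatorname{ent}(f^+)-s_0\max\{\varphi(f^+),0\}\ge N(\ln2-R+2\delta).$$
In particular, $\varphi(f^+)\le N/s_0$. By concavity of $\operatorname{ent}$ and convexity of $\varphi$, the point $f^0=(1-\delta)f^++\delta f^-$ satisfies
$$\operatorname{ent}(f^0)\ge N(\ln2-R+\delta),\qquad\varphi(f^0)\le-\delta cN/2. \tag{18}$$

We approximate $f^0$ by an average of codewords, using the collision argument of the leftover hash lemma. Condition on $(X,Y)$, let $P$ be the product Bernoulli law with mean $f^0$, and put $q=\lfloor\ln N\rfloor$. By (18) and Chebyshev's inequality, the atoms of $P$ larger than $\exp(-N(\ln2-R+\delta/2))$ have total mass $O(1/N)$. Delete them and renormalize to obtain $P'$.

Add a uniformly random sum of the first $k-q$ generators to a sample from $P'$. Averaged over those generators, the collision probability of the result is at most $2^{-N}+2^{q-k}\max P'$. Its expected $\chi^2$-distance from uniform is therefore at most $2^{N-k+q}\max P'$, which is exponentially small.

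It follows that the last $q$ generators can be coupled with independent samples $e^{(1)},\dots,e^{(q)}$ from $P$ so that, with probability $1-O(q/N)$, each generator agrees with its sample modulo the span of the first $k-q$. On this event, the real average $f$ of the samples lies in $\operatorname{conv}\mathcal L$. Finally,
$$\mathbb E\big[\,|\varphi(f)-\varphi(f^0)|\ \big|\ X,Y\big]\le q^{-1/2}\sum_i(|\zeta_i|+2a^2),$$
which is $o(N)$ in probability. By (18), $\varphi(f)<0$ with high probability. ∎

For uniform inputs, let $C_{\rm sep}=\liminf_NN^{-1}\sum_iI(X_i;Y)$. This is the rate associated with one pass of the BCJR detector followed by separate decoding [1], [2].

**Corollary 16.** *Without precoding, $R^*\le C_{\rm sep}$ for every filter and every SNR. On the dicode channel, $R^*\ge1/(4\sigma^2+4)$, and $R^*/C_{\rm iud}\to1/4$ as $\sigma\to\infty$.*

*Proof.* Draw $X'$ from the posterior of the uniform input $X$ given $Y$. Let $e$ indicate where $X'$ and $X$ differ, and put $f=\mathbb E[e\mid X,Y]$. The pairs $(X,Y)$ and $(X',Y)$ have the same law, so $\mathbb E\varphi(f)\le\mathbb E\Phi(e)=0$. Also,
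$$\mathbb E\operatorname{ent}(f)=N\ln2-\sum_iI(X_i;Y).$$
Using this $f$ in (17) gives $\Lambda(s)\ge\ln2-C_{\rm sep}$ for every $s$.

For the dicode channel, set $\mu_i=\zeta_i+2\cdot\mathbf 1\{X_i\ne X_{i+1}\}$ for $i<N$, and $\mu_N=\zeta_N$. This vector lies in $\mathcal K$, because
$$2e_i-2X_iX_{i+1}e_ie_{i+1}\ge2e_i\,\mathbf 1\{X_i\ne X_{i+1}\}.$$
For $i<N$, we have $\mathbb E\mu_i=1$ and $\mathbb E\mu_i^2=2\sigma^2+2$. Now use
$$\ln2-\ln(1+\exp(-t))=t/2-\ln\cosh(t/2)\ge t/2-t^2/8 .$$
Taking $s=1/(\sigma^2+1)$ gives the lower bound.

Conversely, the indicator $e$ of a maximal constant run of $X$ has $\|H(X\circ e)\|^2\le2$. There are $(N+1)/2$ runs on average. Summing their constraints shows that every selection $\mu\in\mathcal K$ has $\mathbb E\sum_i\mu_i\le N+1$. Since $|\mu_i-\zeta_i|\le8$,
$$\ln2-\Lambda(s)\le\frac s2-\mathbb E\ln\cosh\frac{s\max\{|\zeta_0|-8,0\}}2,\qquad\zeta_0\sim\mathcal N(0,2\sigma^2).$$
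Set $s=t/\sigma^2$ and multiply by $\sigma^2$. The right side is concave in $t$ and converges pointwise to $t/2-t^2/4$, so its supremum tends to $1/4$. Hence $R^*\sim1/(4\sigma^2)$, while $C_{\rm iud}\sim1/\sigma^2$. ∎

## V. Conclusions

On binary-input Gaussian ISI channels with at least two nonzero taps, joint LP decoding has a gap to capacity that no choice of code or code polytope removes. This is consistent with the finite-length gains over turbo equalization reported in [9], which compare two suboptimal decoders on particular codes. An LP that certifies its output near capacity must tie the trellis to the code through more than single-bit marginals.

Two questions remain open. One is whether $C_{\rm LP}<C_{\rm iud}$ at every SNR; for unrestricted codes we proved this only at low SNR and without precoding. The other is how much rate can be recovered by post-processing a fractional optimum.
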